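# On deciding the coverage condition for completeness of logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminating definite program is complete if each specified atom is covered by one of its clauses. This condition has the form ∀∃, while Clark's condition for correctness is universal. We show that, for many specifications of list and tree processing programs, the former is nevertheless decidable. We treat two classes of specifications. One is given by Presburger formulae about positions in terms, the other by monadic second-order transductions of lists and trees with arbitrary elements. We assume an infinite alphabet, and a mode condition which holds for all clauses without local variables.

In this setting completeness of correct, terminating programs is decidable, whereas correctness of complete, terminating programs is not. Coverage becomes undecidable if the alphabet is finite, if the mode condition is dropped, or if the two classes are mixed.

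## 1 Introduction

Drabent [10] reasons about a definite program $P$ and a specification $S$ by means of two local conditions. For correctness, each clause has to be true in $S$. For completeness, each atom of $S$ has to be *covered*: it must be the head of a clause instance whose body lies in $S$. Which of the two conditions can be checked by an algorithm?

One would expect the first, since the second involves an alternation of quantifiers. We show that the opposite holds for the specifications of APPEND and SPLIT from [10], taken together, and for programs satisfying a mode condition.

Our main results are two decision procedures for coverage (Th. 9 and 13). Between them they handle concatenation, splitting, reversal, lengths, matrix transposition, subsequences, merging and tree traversals. Clauses may contain arbitrary terms and repeated variables, and recursion is unrestricted. For the first class we also decide recurrent coverage under definable level mappings, which implies completeness without a termination proof. Th. 16 shows that four natural extensions are undecidable.

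*Related work.* The completeness proofs of [10, 11, 12] are done by hand, and [10] names their automation as future work. Stärk's system [17] checks proofs supplied by a user. We are not aware of an earlier decision procedure for coverage of such specifications. However, several of our ingredients are known.

Lemma 3 is the usual argument with fresh function symbols, cf. [11, Lemma 2.2]. Testing of polymorphic functions on most general inputs [4] rests on the same idea. Replacing unification by matching in moded programs is studied in [3].

Describing a list function by arithmetic on positions is due to Bundy and Richardson [6], and was developed in [16]. That work proves equations between functions. We deal with relations on nested terms, where the intermediate values are existentially quantified.

Equivalence is decidable for deterministic streaming transducers of data lists [1], and for transducers whose output positions record their origins [5, 14]. The latter is the closest work to Sect. 3.2, and Lemma 18 adapts its idea. A clause, however, may also compare intermediate results, add constants, and use a whole list as an element of another.

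The positive theory of a free semigroup is decidable for infinitely many generators [19], and undecidable for two [13]. Our dependence on the alphabet is similar. Those results concern concatenation alone, and need no modes.

Our two undecidability results for APPEND and SPLIT alone rest on Lemma 20. That lemma also follows from the recent undecidability of word equations with length constraints [20, 21]. We claim no novelty for it, and include a short derivation from a theorem of Pheidas [15].

*Preliminaries.* We follow [2, 10]. Programs are finite sets of definite clauses. The alphabet contains the list constructors and, except in Th. 16.4, infinitely many function symbols. A variable of a clause is *local* if it does not occur in the head. A term is *linear* if no variable occurs in it twice. When convenient, atoms and tuples $\langle t_1,\dots,t_n\rangle$ are treated as terms. Concatenation of lists is written $k\cdot l$.

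A *specification* $S$ is a set of ground atoms. A program $P$ with least Herbrand model $\mathcal M_P$ is *correct* w.r.t. $S$ if $\mathcal M_P\subseteq S$, and *complete* if $S\subseteq\mathcal M_P$. Clark's condition $S\models P$ implies correctness [7].

We say that $P$ *covers* $S$ if each $A\in S$ is the head of a ground instance $A\gets A_1,\dots,A_k$ of a clause of $P$, with all $A_j\in S$. It *recurrently covers* $S$ under a level mapping $|\ |\colon S\to\mathbb N$ if the instances can be chosen so that $|A_j|<|A|$ for all $j$. We say that $P$ *terminates on* $S$ if each $A\in S$ has a finite SLD-tree. This is so when $P$ is *recurrent*, i.e. when some mapping from ground atoms to $\mathbb N$ decreases from the head to each body atom in all ground clause instances.

By [10], each of the following implies that $P$ is complete w.r.t. $S$:

- $P$ covers $S$ and terminates on $S$;
- $P$ recurrently covers $S$.

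Sect. 2 reduces coverage to a sequence of matchings. Sect. 3 presents the decision procedures, and Sect. 4 their limits. The proofs are collected in the Appendix.

## 2 Generators and modes

**Generators.** A typical specification fixes the shape of the data and leaves the elements arbitrary.

**Definition 1.** A **generator** is a set $G$ of atoms, possibly non-ground, in which only finitely many function and predicate symbols occur. It describes the specification $ground(G)$, the set of ground instances of its atoms.

An atom $A$ is **generically covered** by a clause if the clause has an instance $A\gets A_1,\dots,A_k$ in which each $A_j$ is an instance of an atom of $G$.

**Example 2.** We will use the following generators. The $X_i$ are distinct variables, $n\ge0$, and $w_n=[X_1,\dots,X_n]$.

- $G_{app}$ consists of the atoms $app([X_1,\dots,X_k],[X_{k+1},\dots,X_n],w_n)$, for $0\le k\le n$.
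- $G_s$ consists of the atoms $s(w_n,[X_1,X_3,\dots],[X_2,X_4,\dots])$.
- $G_{rev}$ consists of the atoms $rev(w_n,[X_n,\dots,X_1])$.
- $G_{merge}$ consists of the atoms $merge(u,v,w_n)$, where $u,v$ are complementary subsequences of $w_n$.
- $G_{in}$ consists of the atoms $in(u,w_n)$, where $u$ is any list of elements of $w_n$.

The generators $G_{app}$, $G_s$, $G_{in}$ describe the specifications $S^0_{\rm APPEND}$, $S_{\rm SPLIT}$, $S_{in}$ of [10].

Let $\Sigma$ be a finite set of function symbols containing those of $G$ and $P$. For an atom $A$ over $\Sigma$, obtain $\hat A$ by replacing the variables of $A$ by distinct ground terms whose main symbols are not in $\Sigma$.

**Lemma 3.** *Let $\hat A\gets A_1,\dots,A_k$ be a ground instance of $C\in P$, where each $A_j$ is an instance of some $E_j\in G$. Then $C$ has an instance $A\gets A'_1,\dots,A'_k$ where each $A'_j$ is an instance of $E_j$.*

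*Hence $P$ covers $ground(G)$ iff each atom of $G$ is generically covered by a clause of $P$.*

**Modes.** We need some control over local variables. For a set $I$ of argument positions, let $A|_I$ be the tuple of the arguments of $A$ at these positions. A clause containing a predicate symbol absent from $G$ covers no specified atom, so we disregard such clauses.

**Definition 4.** A set $I$ is a **mode** of $p$ in $G$ if $vars(E)=vars(E|_I)$ for each $p$-atom $E\in G$.

Assume that a non-empty collection of modes is given for each predicate. A clause with head $H$ is **moded** if its body atoms can be ordered as $B_1,\dots,B_k$ and assigned modes $I_1,\dots,I_k$ of their predicates, so that
$$vars(B_j|_{I_j})\subseteq vars(H,B_1,\dots,B_{j-1})\qquad(j=1,\dots,k).$$
A program is moded if its clauses are. Unless stated otherwise, all the modes in $G$ may be used.

Each clause without local variables is moded. So is each clause that is well-moded in the usual sense [2], provided that the input positions form modes in $G$. The notion does not depend on the order in which body atoms are written.

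**Example 5.** The sets $\{3\}$ and $\{1,2\}$ are modes of $app$, and $\{1\}$ and $\{2,3\}$ are modes of $s$. The following clause is moded, with mode $\{1\}$ for each body atom:
$$s(L,U,V)\gets rev(L,L'),\ s(L',U',V'),\ rev(U',U),\ rev(V',V).\tag{1}$$

For a moded clause $C$ as in Df. 4, put $D_0=H$ and $D_j=\langle D_{j-1},B_j\rangle$. Let $A$ be an instance of $H$. Choose $E_1,\dots,E_k\in G$ with the predicate symbols of $B_1,\dots,B_k$. Starting from $T_0=A$, perform the following steps for $j=1,\dots,k$.

- **(S1)** Take $\theta$ with $D_{j-1}\theta=T_{j-1}$, and form $\bar t=(B_j|_{I_j})\theta$.
- **(S2)** Find $\sigma$ with $(E_j|_{I_j})\sigma=\bar t$, and form $T_j=\langle T_{j-1},E_j\sigma\rangle$. Fail if there is no such $\sigma$.
- **(S3)** Fail if $T_j$ is not an instance of $D_j$.

By Df. 4, the results do not depend on the choice of $\theta$ and $\sigma$. The variables of $A$ never get instantiated, and no other variables occur in $T_j$.

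**Lemma 6.** *All the steps succeed iff $C$ has an instance $A\gets A_1,\dots,A_k$ in which each $A_j$ is an instance of $E_j$.*

It remains to perform these steps for infinitely many $A,E_1,\dots,E_k$ at once.

## 3 Deciding coverage

### 3.1 Arithmetic specifications

We first formalize the notation with indices and dots. In this subsection, *definable* means definable in Presburger arithmetic, the decidable first-order theory of $(\mathbb N,+)$.

Positions in terms are sequences of positive integers. A position has *rank* at most $d$ if it is of the form $a_1^{i_1}\cdots a_d^{i_d}$, where $a^i$ stands for $i\ge0$ repetitions of $a$. The tuple $(a_1,i_1,\dots,a_d,i_d)$ is a *code* of this position. A relation on positions of bounded rank is called definable if the corresponding relation on codes is.

**Definition 7.** A **scheme** is a family of terms $t(\bar n)$, indexed by a definable set $N\subseteq\mathbb N^m$, such that for some $d,e$:

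1. finitely many function symbols occur in the family, and all its positions have rank at most $d$;
2. its variables are of the form $X_{\bar x}$, where $\bar x\in\mathbb N^e$;
3. the relations "$t(\bar n)$ has $f$ at $u$" (one for each symbol $f$) and "$t(\bar n)$ has $X_{\bar x}$ at $u$" are definable.

A scheme is given by the defining formulae. A generator is **arithmetic** if it is given as $\{g(\bar n)\mid\bar n\in N\}$ for a scheme $g$ of atoms.

A finite union of arithmetic generators is arithmetic, up to renaming: an additional parameter selects the component.

**Example 8.** $G_s$ is arithmetic, with parameter $n$ and $d=3$. It has $X_{i+1}$ at position $1\,2^i\,1$ for $i<n$, and $X_{2i+1}$ at $2\,2^i\,1$ for $2i<n$. The other labels are described similarly.

Also $G_{app}$ and $G_{rev}$ are arithmetic. So are the natural generators for membership, contiguous sublists, list length as a numeral $s^n(0)$, and transposition of a list of rows $[X_{i,1},\dots,X_{i,m}]$.

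A definable function $\lambda\colon N\to\mathbb N$ induces a level mapping on the specification:
$$|A|_\lambda=\min\{\,\lambda(\bar n)\mid A\text{ is an instance of }g(\bar n)\,\}.$$
The mappings based on list lengths, used in [10], are of this form on the specified atoms.

**Theorem 9 (Arithmetic coverage).** *Let $G$ be an arithmetic generator, given by a scheme $g$. It is decidable whether a program $P$ is moded. If it is, then:*

1. *The set of those $\bar n$ for which $g(\bar n)$ is generically covered by a given clause of $P$ is effectively definable.*
2. *It is decidable whether $P$ covers $ground(G)$.*
3. *Given a definable $\lambda$, it is decidable whether $P$ recurrently covers $ground(G)$ under $|\ |_\lambda$.*

*The algorithms are uniform in $g$.*

Informally, the reason is that schemes are closed under matching.

**Example 10.** For clause (1) and the $s$-atom with parameter $n$, the procedure yields a formula equivalent to "$n=0$ or $n$ is odd". Exchanging $U$ and $V$ in the head yields "$n$ is even". So the two clauses together cover all the specified $s$-atoms. They do not cover them recurrently, as the $s$-atom of the body has the same parameter as the head.

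### 3.2 Regular specifications

A scheme has a fixed number of numerical parameters. An arbitrary subsequence, or a tree of arbitrary shape, involves unboundedly many choices. For such specifications we employ monadic second-order logic (MSO).

A *container* is a constant, or a term $f(X,t_1,\dots,t_k)$, where $k\ge0$, $X$ is a variable, and $t_1,\dots,t_k$ are containers. Examples are lists of variables, and trees built from $void$ and $tree(X,l,r)$.

A term is represented, up to renaming, by a relational structure on its nodes. The structure has a label for each function symbol, one common label for variables, and the $i$-th child relations. It also has a relation $\sim$ connecting the occurrences of the same variable. A linear term is thus just a labelled tree.

An *MSO transduction with $c$ copies* transforms structures as follows. It chooses some sets of nodes (parameters) satisfying a given MSO formula. The output nodes are certain pairs $(u,i)$, $1\le i\le c$, called copies of the input node $u$. These nodes and their relations are defined by MSO formulae over the input and the parameters. We use three standard facts.

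- MSO transductions are effectively closed under composition [9, Ch. 7].
- The inputs for which some output satisfies a given MSO sentence form an effectively MSO-definable set [9, Ch. 7].
- Satisfiability of MSO sentences in finite labelled trees is decidable [18].

**Definition 11.** A **presentation** of $p$ in $G$, with mode $I$, is an MSO transduction on linear tuples $\bar s$ whose outputs are, up to renaming, exactly the $p$-atoms of $G$. Whenever $E$ is an output for $\bar s$, we require that:

1. each variable node of $E$ is a copy of a variable node of $\bar s$, and carries the same variable;
2. $E|_I=\bar s$, and each argument of $E$ is a variable or a container.

A generator is **regular** if it is given with one or more presentations for each of its predicates.

**Example 12.** $G_{merge}$ has a presentation with mode $\{3\}$; its parameter is the set of the elements sent to the first argument. There are presentations of $app$ with modes $\{3\}$ and $\{1,2\}$, and of $s$ and $rev$ with mode $\{1\}$. Further regular generators describe subsequences, preorder and inorder traversals of a tree, and isomorphism of trees up to exchanging children.

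**Theorem 13 (Regular coverage).** *It is decidable, given a regular generator $G$ and a program $P$ that is moded w.r.t. the modes of the given presentations, whether $P$ covers $ground(G)$.*

The obstacle here is step (S3), as MSO cannot express equality of subterms. However, in the terms $T_j$ all but boundedly many compound nodes have a variable as their first child, and each variable occurs boundedly often. We show that for such terms equality is expressible.

## 4 Correctness, and the limits of the approach

**Completeness versus correctness.** In general, coverage is only a part of a sufficient condition. Assume however that $P$ is correct w.r.t. $S$ and terminates on $S$. If $P$ covers $S$ then it is complete. Conversely, if $P$ is complete then $S=\mathcal M_P$, and every program covers its least Herbrand model. Thus:

**Corollary 14 (Completeness).** *Let $G$ and a moded $P$ be as in Th. 9 or Th. 13. Under the assumption that $P$ is correct w.r.t. $ground(G)$ and terminates on it, it is decidable whether $P$ is complete w.r.t. $ground(G)$.*

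The symmetric statement fails, for a fixed generator that is both arithmetic and regular.

**Proposition 15 (Correctness).** *Let $S=ground(G_{app}\cup G_s)$. Consider recurrent programs $P$ without local variables that are complete w.r.t. $S$. It is undecidable whether such a $P$ is correct w.r.t. $S$, and whether $S\models P$.*

**Relaxing the assumptions.**

**Theorem 16.** *In each of the following cases it is undecidable whether a given program $P$ covers $ground(G)$.*

1. *$G=G_{app}\cup G_s$, and $P$ is not required to be moded.*
2. *$G=G_{app}\cup G_s\cup G_{merge}$, and $P$ is moded.*
3. *$G=G_{app}\cup G_{in}$, and $P$ is moded.*
4. *$G=G_{app}$, $P$ is moded, and the alphabet is any finite one containing the list constructors.*

Case 2 shows that the two classes cannot be mixed. Its proof needs only the modes of Ex. 12 and the mode $\{2,3\}$ of $s$. Without this one mode Th. 13 applies, and without $merge$ Th. 9 does.

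## 5 Discussion

*The source of the asymmetry.* Coverage passes from an atom to its instances. So only the most general specified atoms matter, and in a moded clause they are processed by matching. A counterexample to Clark's condition is a solution of the body of a clause. Finding it requires unification, which can force intricate patterns of equal elements, as in the proof of Lemma 20.

*Approximate specifications.* Th. 9 and 13 do not assume correctness. For instance, they apply to the usual APPEND program, which is not correct w.r.t. $S^0_{\rm APPEND}$.

A specification for completeness can also be enlarged to fit them. In the SAT solver example of [10], the elements range over $\{true,false\}$. Allowing arbitrary terms instead gives an arithmetic generator, whose parameters are a length and the index of a pair with equal components. The program covers this larger specification too.

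*Incompleteness diagnosis.* When coverage fails, both procedures can find an $A\in G$ that is not generically covered. By Lemma 3, $\hat A$ is an uncovered specified atom. This is what a diagnosis algorithm looks for, and here it is obtained without a symptom or questions to the user.

*Future work.* We have not studied the complexity of the procedures, nor implemented them. Specifications referring to an order on the elements, as in sorting, are outside both classes. We do not treat recurrent coverage for regular generators.

**Conclusion.** Over an infinite alphabet, coverage by moded programs is decidable for arithmetic and for regular specifications. Clark's condition is undecidable even in the intersection of the two settings.

## Appendix

### Proofs for Section 2

*Proof (of Lemma 3).* Define a map $h$ from ground terms to terms. For $f\in\Sigma$ put $h(f(t_1,\dots,t_n))=f(h(t_1),\dots,h(t_n))$. If $t$ is the term that replaced a variable $X$ in $\hat A$, put $h(t)=X$. For any other $t$ with main symbol outside $\Sigma$, put $h(t)=[\,]$. Extend $h$ to atoms and clauses.

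If $F$ is an expression over $\Sigma$ and $F\theta$ is ground, then $h(F\theta)=F\theta'$, where $X\theta'=h(X\theta)$. So $h(\hat A)=A$, the image of the given clause instance is an instance of $C$, and $h(A_j)$ is an instance of $E_j$.

This proves the first claim, and the "only if" part of the second. For the "if" part, let $A\theta$ be a ground instance of $A\in G$. Apply $\theta$ to a clause instance generically covering $A$, and replace any remaining variables by ground terms. □

*Proof (of Lemma 6).* If the steps succeed then $T_k$ is an instance of $D_k$, which gives the required instance of $C$.

Conversely, let $C\theta$ be such an instance. We show $T_j=D_j\theta$ by induction; the case $j=0$ is clear. Step (S1) yields $(B_j|_{I_j})\theta=A_j|_{I_j}$. As $A_j=E_j\sigma$ for some $\sigma$, step (S2) succeeds and yields $\langle T_{j-1},A_j\rangle=D_j\theta$. So (S3) succeeds. □

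### Arithmetic specifications

The relation $\equiv$, "two codes denote the same position", is definable for any fixed lengths of the codes. We use induction on the sum of the lengths. If one code is empty, all the exponents of the other have to be $0$. Otherwise $(a,i,\alpha)\equiv(b,j,\beta)$ iff one of the following holds:

- $i=0$ and $\alpha\equiv(b,j,\beta)$;
- $j=0$ and $(a,i,\alpha)\equiv\beta$;
- $a=b$, $i\le j$ and $\alpha\equiv(b,j-i,\beta)$;
- $a=b$, $j\le i$ and $(a,i-j,\alpha)\equiv\beta$.

Juxtaposing codes of $u$ and $v$ gives a code of $uv$. So formulae may quantify over positions of bounded rank and concatenate them.

A fixed term is a scheme, after renaming its variables. Schemes are effectively closed under adding unused parameters, restricting $N$ to a definable subset, and selecting arguments. They are also closed under pairing, for two schemes with the same $N$ and $e$.

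**Lemma 17.** *Let $r,s,t$ be schemes indexed by $N$.*

1. *The set $N'$ of those $\bar n$ for which $t(\bar n)$ is an instance of $s(\bar n)$ is effectively definable.*
2. *Assume $vars(r(\bar n))\subseteq vars(s(\bar n))$ for all $\bar n$. For $\bar n\in N'$ take $\theta_{\bar n}$ with $s(\bar n)\theta_{\bar n}=t(\bar n)$. Then the family $r(\bar n)\theta_{\bar n}$ is effectively a scheme.*

*Proof.* We omit $\bar n$. Let $d$ bound the ranks in the three schemes. By the label at a position we mean the function symbol or the variable there.

A suffix of a position of rank at most $d$ has rank at most $d$. So the subterms of $t$ at $u$ and $v$ are equal iff, for each $z$ of rank at most $d$, the labels of $t$ at $uz$ and $vz$ are equal or both undefined. This is definable.

Now $t$ is an instance of $s$ iff the following two definable conditions hold:

- wherever $s$ has a function symbol, $t$ has the same symbol;
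- whenever $s$ has the same variable at $u$ and $v$, the subterms of $t$ at $u$ and $v$ are equal.

This proves 1. The term $r\theta$ has label $\ell$ at $w$ iff

- $\ell$ is a function symbol and $r$ has $\ell$ at $w$, or
- there are $u,v,z$ such that $w=uz$, $r$ has a variable at $u$, $s$ has this variable at $v$, and $t$ has $\ell$ at $vz$.

This is definable, and such a $w$ has rank at most $2d$. The variables of $r\theta$ occur in $t$, and its function symbols occur in $r$ or $t$. This proves 2. □

*Proof (of Th. 9).* A Presburger sentence expresses that each variable of each $p$-atom $g(\bar n)$ occurs at a position beginning with an element of $I$. So the modes can be computed, and Df. 4 can be checked by finite search.

Fix a moded clause $C$, with an ordering of its body and with its modes. Let $N_j$ consist of the tuples $(\bar n,\bar m_1,\dots,\bar m_j)\in N^{j+1}$ such that:

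- $A=g(\bar n)$ is an instance of $H$;
- each $E_i=g(\bar m_i)$ has the predicate symbol of $B_i$;
- the first $j$ rounds of (S1)–(S3) succeed.

We show by induction that $N_j$ is definable and that the terms $T_j$ form a scheme indexed by $N_j$, both effectively.

For $j=0$ use Lemma 17.1. For $j>0$, add the parameters $\bar m_j$, restricted to atoms with the predicate symbol of $B_j$. Step (S1) is Lemma 17.2 for $r=B_j|_{I_j}$, $s=D_{j-1}$, $t=T_{j-1}$. Step (S2) is Lemma 17 for $r=g(\bar m_j)$, $s=g(\bar m_j)|_{I_j}$, $t=\bar t$, followed by pairing. In both cases the inclusion of variables holds by Df. 4. Step (S3) is Lemma 17.1.

Write $N^C$ for the last set $N_k$. By Lemma 6, $g(\bar n)$ is generically covered by $C$ iff $(\bar n,\bar m_1,\dots,\bar m_k)\in N^C$ for some $\bar m_1,\dots,\bar m_k$. This proves 1. By Lemma 3, coverage is now expressed by a Presburger sentence, which proves 2.

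For 3, we show that recurrent coverage is equivalent to the following sentence, in which $k$ depends on $C$:
$$\forall\bar n\in N\ \bigvee_{C\in P}\exists\bar m_1\dots\bar m_k\ \Bigl((\bar n,\bar m_1,\dots,\bar m_k)\in N^C\wedge\bigwedge_j\lambda(\bar m_j)<\lambda(\bar n)\Bigr).\tag{2}$$

Assume (2), and let $A\in ground(G)$. Choose $\bar n$ with $A=g(\bar n)\theta$ and $\lambda(\bar n)=|A|_\lambda$. By (2) and Lemma 6, some clause has an instance with head $g(\bar n)$ whose body atoms are instances of the $g(\bar m_j)$. Applying $\theta$ gives a ground instance $A\gets A_1,\dots,A_k$ with $|A_j|_\lambda\le\lambda(\bar m_j)<|A|_\lambda$.

Conversely, assume recurrent coverage and let $A=g(\bar n)$. Take a clause instance $\hat A\gets A_1,\dots,A_k$ recurrently covering $\hat A$. Choose $\bar m_j$ such that $A_j$ is an instance of $g(\bar m_j)$ and $\lambda(\bar m_j)=|A_j|_\lambda$. Then $\lambda(\bar m_j)<|\hat A|_\lambda\le\lambda(\bar n)$. By Lemmas 3 and 6, $(\bar n,\bar m_1,\dots,\bar m_k)\in N^C$. □

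### Regular specifications

All terms below are built from the finitely many symbols of $G$ and $P$, and from the tuple constructors needed in (S1)–(S3).

A node is *compound* if it has children. If its first child is a variable, we call this variable the *tag* of the node. The other compound nodes are *untagged*. A term is **$K$-tame** ($K\ge1$) if each variable occurs in it at most $K$ times, and it has at most $K$ untagged nodes.

**Lemma 18.** *For each $K$ one can construct an MSO formula $eq_K(x,y)$ which holds in a $K$-tame term iff the subterms at $x$ and $y$ are equal.*

*Proof.* Divide the compound nodes into *groups*: one for each tag, and one for the untagged nodes. Being in the same group is expressible by means of $\sim$. Each group has at most $K$ nodes. Compound nodes with equal subterms are in the same group.

Given a colouring of the nodes with $K$ colours, say that two nodes *agree* if

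- they carry the same variable or the same constant, or
- they are compound nodes of the same group and the same colour.

Let $eq_K(x,y)$ state that there is a colouring under which $x$ and $y$ agree, and under which any two agreeing compound nodes have the same symbol and agreeing $i$-th children, for all $i$.

Under such a colouring, agreeing nodes have equal subterms, by induction on height. Conversely, $K$ colours suffice to colour each group so that two of its nodes get the same colour iff their subterms are equal. Then agreement coincides with equality of subterms. So this colouring witnesses $eq_K(x,y)$ whenever the subterms at $x$ and $y$ are equal. □

**Lemma 19.** *Let $\tau$ be a presentation of $p$ with mode $I$ and $c$ copies. One can construct an MSO transduction whose outputs for $\langle T,\bar t\rangle$ are the terms $\langle T,E\sigma\rangle$, where $E$ is a $p$-atom of $G$ and $(E|_I)\sigma=\bar t$. If the input is $K$-tame then the outputs are $K'$-tame, for $K'=(c+1)K+c(K+|I|)+2$.*

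*Proof.* A linear tuple $\bar s$ with $\bar s\sigma=\bar t$ is determined, up to renaming, by the set $Z$ of the nodes of $\bar t$ at which $\bar s$ has variables. The possible sets $Z$ are the antichains of non-root nodes such that each variable node of $\bar t$ is in or below $Z$.

Take $Z$ as a parameter. The structure of $\bar s$ is then MSO-definable: drop the nodes strictly below $Z$, and label those of $Z$ as distinct variables. Apply $\tau$ to it, obtaining $E$.

Each variable node of $E$ is some $(z,i)$ with $z\in Z$. Replace it by the $i$-th copy of the subtree of $\bar t$ at $z$. This gives $E\sigma$. Keep $T$ and the outermost pair node in copy $c+1$. Let two variable nodes be related by $\sim$ iff their originals are. By Df. 11, this transduction has exactly the required outputs.

Each variable occurs in an output at most $(c+1)K$ times. An untagged node of an output is of one of three kinds.

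- It is the outermost pair, or the root of $E\sigma$. There are at most two such nodes.
- It lies in $T$ or in a substituted subtree. Then it is a copy of an untagged node, and there are at most $(c+1)K$ such copies.
- It is a container node $f(X,\dots)$ of $E$ such that $X\sigma$ is not a variable.

In the last case, consider the node $z\in Z$ corresponding to $X$. The components of $\bar s$ are variables or containers. So $z$ is either the root of a component of $\bar t$, or the first child of a node of $\bar t$, and that node is then untagged. Thus there are at most $K+|I|$ such variables $X$. Each of them occurs in $E$ at most $c$ times. □

*Proof (of Th. 13).* Let $K_0$ be the greatest number of copies in the given presentations. Each atom of $G$ is $K_0$-tame, as only its root can be untagged.

Fix a clause $C\in P$. We perform (S1)–(S3) by MSO transductions, computing at each stage a bound $K$ for which the current term is tame.

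Step (S1) maps $T_{j-1}$ to $\langle T_{j-1},\bar t\rangle$. Let $\ell$ be the number of nodes of $B_j|_{I_j}$. The step adds at most $\ell+1$ fixed nodes, and at most $\ell$ copies of subterms found at fixed positions. So it is an MSO transduction, and it turns $K$-tame terms into $(\ell+1)(K+1)$-tame ones.

Step (S2), including the choice of $E_j$, is given by Lemma 19.

Step (S3) checks symbols at finitely many fixed positions, and equality of subterms at finitely many fixed pairs of positions. By Lemma 18, on $K$-tame terms this is an MSO condition. The same holds for the initial test that $A$ is an instance of $H$.

Compose these transductions, and let the MSO sentence $\varphi_C$ say that the composition has an output. By Lemma 6, an atom of $G$ satisfies $\varphi_C$ iff it is generically covered by $C$.

For each predicate take one presentation. The linear tuples for which some output satisfies $\bigwedge_{C\in P}\neg\varphi_C$ form an effectively MSO-definable set of labelled trees. Emptiness of this set is decidable. By Lemma 3, $P$ covers $ground(G)$ iff all these sets are empty. □

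### Undecidability

An equation between concatenations of lists abbreviates a conjunction of $app$-atoms with fresh variables. In particular, $K=L$ stands for $app([\,],K,L)$.

We use the following theorem of Pheidas [15]. Write $x\mid_2y$ if $y=2^rx$ for some $r\ge0$. Then the positive existential theory of $(\mathbb N;0,1,+,\mid_2)$ is undecidable.

**Lemma 20.** *It is undecidable whether a conjunction $Q$ of $app$- and $s$-atoms has a ground instance true in $ground(G_{app}\cup G_s)$.*

*Proof.* By case distinction, it suffices to express systems of constraints $x=0$, $x=1$, $x+y=z$, and "$x,y\ge1$ and $x\mid_2y$".

Fix distinct ground terms $a,b$. Represent $x$ by the list $L_x$ of $x$ copies of $a$. Such lists are exactly the solutions of $L\cdot[a]=[a]\cdot L$, and addition is concatenation. The last constraint is expressed by
$$L_x=[a|X],\quad L_y=[a|Y],\quad W=X\cdot[b]\cdot V,\quad s(D,L_y,W),\quad D=L_x\cdot V\cdot Y\cdot[b].$$

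Consider a solution. The list $D$ has $a$ at all odd positions and ends with $b$. So its length is even, and $W$ has length $y$. Let $M$ be the set of the positions of $b$ in $W$, counted from 1. Then $\min M=x$. The two descriptions of $D$ give
$$\{2m\mid m\in M\}=(M\setminus\{x\})\cup\{2y\}.$$
So $y\in M$, and each element of $M$ other than $x$ is twice an element of $M$. Hence $y=2^rx$ for some $r$.

Conversely, if $y=2^rx$ then take $W$ of length $y$, with $b$ at positions $x,2x,\dots,2^rx$ and $a$ elsewhere. □

*Proof (of Prop. 15 and Th. 16.1).* Let $P_0$ consist of the clauses
$$app([\,],[\,],[\,]).\qquad app([\,],[H|L],[H|L])\gets app([\,],L,L).$$
$$app([H|K],L,[H|M])\gets app(K,L,M).$$
$$s([\,],[\,],[\,]).\qquad s([H|L],[H|U],V)\gets s(L,V,U).$$
It is recurrent, with the number of symbol occurrences as the level mapping. It covers $S$, and $S\models P_0$. So $\mathcal M_{P_0}=S$.

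Given a non-empty $Q$ as in Lemma 20, let $t$ be the list of all the arguments of its atoms, with repetitions. Put $P=P_0\cup\{app(t,[\,],[\,])\gets Q\}$. This program is complete, has no local variables, and is recurrent under the same level mapping.

No instance of the new head is in $S$. So if $Q$ is satisfiable in $S$ then $P$ is incorrect and $S\not\models P$. Otherwise $S\models P$, and $P$ is correct. This proves Prop. 15.

For Th. 16.1, replace the first clause of $P_0$ by $app([\,],[\,],[\,])\gets Q$. The resulting program covers $S$ iff $Q$ is satisfiable in $S$. □

*Proof (of Th. 16.2–4).* We use Conway's theorem [8]. Let a function $F$ be given by $F(qz+i)=a_iz+b_i$ for $0\le i<q$, where $a_i,b_i\in\mathbb N$. It is undecidable, given $F$ and $n$, whether the iteration of $F$ from $n$ reaches 1.

Call a word over $\{\mathsf a,\mathsf b\}$ *bad* if at least one of the following holds:

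- it does not begin with $\mathsf{ba}^n\mathsf b$;
- it does not end with $\mathsf{bab}$;
- it has a factor $\mathsf{ba}^x\mathsf{ba}^y\mathsf b$ with $y\ne F(x)$.

A word that is not bad lists an iteration from $n$ to 1. So all words are bad iff 1 is never reached. The first two conditions are finite disjunctions of conditions "equals $v$", "begins with $v$" and "ends with $v$", for fixed words $v$.

In each case we choose *test atoms*. Each of them spells a word, and each word is spelled by some test atom. Fixed clauses cover the remaining atoms and no test atom. We then add moded clauses that cover a test atom iff its word is bad. So the program covers the specification iff 1 is never reached. In cases 2 and 3 we work with generic coverage, by Lemma 3.

*Case 3.* The test atoms are the atoms $in(w,[X_1,X_2])$ of $G_{in}$, where $X_1$ spells $\mathsf a$ and $X_2$ spells $\mathsf b$. The fixed clauses are the $app$-clauses of $P_0$ and
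$$in(W,[\,]).\qquad in(W,[A]).\qquad in(W,[A,B,E|L]).$$
The added clauses have head $in(W,[A,B])$.

For a word $v$, let $\tilde v$ be the corresponding list of $A$'s and $B$'s. The three conditions involving $v$ are expressed by the bodies $W=\tilde v$, $W=\tilde v\cdot W'$ and $W=W'\cdot\tilde v$.

A factor $\mathsf{ba}^x\mathsf{ba}^y\mathsf b$, where $x,y$ are the lengths of $X,Y$, is selected by
$$W=W_1\cdot[B]\cdot X\cdot[B]\cdot Y\cdot[B]\cdot W_2,\qquad X\cdot[A]=[A|X],\qquad Y\cdot[A]=[A|Y].\tag{3}$$
Let $\approx$ denote equality of lengths. Then $y\ne F(x)$ iff, for some $i<q$, one can satisfy
$$X=Z\cdot Z',\qquad X'=Z^q\cdot[A]^i,\qquad Y'=Z^{a_i}\cdot[A]^{b_i},\qquad X'\approx X\tag{4}$$
together with one of
$$Y=R\cdot[E|R'],\ \ R\approx Y'\qquad\text{and}\qquad Y'=R\cdot[E|R'],\ \ R\approx Y.\tag{5}$$
All the compared lists consist of copies of $A$, so $\approx$ can be replaced by $=$. This gives $2q$ clauses. Read in the order written, each equation either splits a known list (mode $\{3\}$) or concatenates known lists (mode $\{1,2\}$). So the clauses are moded.

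*Case 4.* The test atoms are the ground atoms $app([\,],w,w)$, where $w$ is a list. An element $[\,]$ spells $\mathsf a$, and any other element spells $\mathsf b$. The only fixed clause is the unary clause $app([H|K],L,M)$.

Take the added clauses of case 3, with head $app([\,],W,W)$. Replace $A$ by $[\,]$. Replace each occurrence of $B$, independently, by a term $f(\bar V)$, where $f\ne[\,]$ and $\bar V$ are fresh variables. Include a clause for every such choice of symbols. There are finitely many choices, as the alphabet is finite.

*Case 2.* The test atoms are the atoms $merge(u,v,w)$ of $G_{merge}$. An element of $w$ spells $\mathsf a$ if it occurs in $u$, and $\mathsf b$ if it occurs in $v$. The fixed clauses are those of $P_0$, and the added ones have head $merge(U,V,W)$.

For a fixed word of length $m$, take fresh variables $E_1,\dots,E_m$. Let $l_{\mathsf a}$ and $l_{\mathsf b}$ be the lists of those standing at the positions of $\mathsf a$ and of $\mathsf b$, respectively. Beginning with this word is expressed by
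$$W=[E_1,\dots,E_m]\cdot W',\qquad U=l_{\mathsf a}\cdot U',\qquad V=l_{\mathsf b}\cdot V'.$$
Ending with it is symmetric. For equality, omit $W',U',V'$.

As the elements of $w$ are distinct, a factor $\mathsf{ba}^x\mathsf{ba}^y\mathsf b$ is selected by
$$W=W_1\cdot[E_1]\cdot X\cdot[E_2]\cdot Y\cdot[E_3]\cdot W_2,\qquad U=U_1\cdot X\cdot Y\cdot U_2,\qquad V=V_1\cdot[E_1,E_2,E_3]\cdot V_2.$$
This replaces (3). Keep (4) and (5), with $[\,]$ in place of $A$. Express $K\approx L$ by $s(Z_1,K,L),\ s(Z_2,L,K)$ with fresh $Z_1,Z_2$, using mode $\{2,3\}$. □
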